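\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\CS}{\mathsf{CS}}
\newcommand{\JN}{\mathsf{JNoC}^-}
\newcommand{\JNCS}{\mathsf{JNoC}^-_{\CS}}
\newcommand{\Rimp}{\mathsf{R}_{\to}}
\newcommand{\Cf}{\mathbf{C}_4}
\newcommand{\ev}{\mathsf{ev}}
\newcommand{\axj}{\textbf{j}}
\newcommand{\axjd}{\textbf{jd}}
\newcommand{\axnc}{\textbf{noc}}
\newcommand{\axcl}{\textbf{cl}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The Greatest Relevant Constant Specification Tolerating Conflicting
Obligations Is Four-Valued and Not Finitely Based}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sum-free justification logic $\JN$ forbids a single reason to support both
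a formula and its negation, and is meant to let different reasons conflict.
Whether they can depends on the constant specification. We determine the
boundary for \emph{relevant} specifications, that is, schematic ones that
generate the logic of relevant implication. Such a specification tolerates
conflicts exactly when all its axioms are valid in one four-valued matrix;
otherwise the explicit axiom D becomes provable. So there is a greatest
tolerant relevant specification. We show that it has no finite basis: every
tolerant relevant specification given by finitely many schemata can be
strictly strengthened without losing tolerance. We also show that schematic
axiomatically appropriate specifications are never tolerant, although
axiomatically appropriate ones with just two constants can be.
\end{abstract}

\section{Introduction}

In deontic justification logic, $t:A$ says that $A$ is obligatory for the
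reason~$t$. Reasons are combined by operations on terms, and a constant
specification $\CS$ determines which logical axioms may be used in combining
them. Faroldi, Ghari, Lehmann and Studer~\cite{FGLS} compare two consistency
principles in this setting. Axiom $\axjd$, $\lnot(t:\bot)$, excludes
impossible obligations. Axiom $\axnc$, $\lnot(t:A\land t:\lnot A)$, only
excludes reasons that conflict with themselves. To accommodate dilemmas, they
introduce the system $\JN$, which has $\axnc$ but no sum operation. For later
work on consistency principles see~\cite{FGLS2}, and for a related
conflict-tolerant system see~\cite{Studer}.

Remark~24 of \cite{FGLS} states that $s:P\land t:\lnot P$ is satisfiable in
$\JN$ with an axiomatically appropriate $\CS$. This holds for some such $\CS$,
but we will see that it fails for all schematic ones. If logical principles are
to be available as schemata, then some have to be given up. We therefore ask:
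\begin{quote}
\emph{How much logic can reasons use before dilemmas become inconsistent?
Is there a strongest choice, and can it be written down?}
\end{quote}
We answer these questions for the schematic specifications that generate
relevant implication $\Rimp$, which we call relevant. There is a strongest
choice. It is decided by four-valued truth tables, and no finite list of
schemata produces it.

The matrix is a reduct of the De Morgan monoid $\Cf$, which is well known in
relevance logic~\cite{Slaney}. The closest algebraic results are Meyer's
theorem that $\Rimp$ has six inequivalent formulas in one
variable~\cite{Meyer}, which we use, and the theorem that a variety of De Morgan
monoids is idempotent iff it omits two four-element
algebras~\cite[Thm.~5.21]{MRW}. These concern provability, whereas $\axnc$
concerns two formulas having the \emph{same} justification. Relevance has also
been built into the base logic of deontic systems~\cite{Goble} and of
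justification logics~\cite{SS,Standefer}; here the base logic stays classical.
Finite matrices without a finite basis are known~\cite{Pal}, but we know of no
earlier proof that this fragment of $\Cf$ is one. Our argument owes its use of
hypergraphs with many two-valued states to Greechie's diagrams~\cite{Greechie}
and to the work of Jackson, Ren and Zhao on semirings~\cite{JRZ}.

Section~2 explains the problem informally, and Sections~3 and~4 fix syntax and
semantics. Section~5 finds the greatest specification, and Section~6 shows that
it has no finite basis. Section~7 shows that contraction and schematicity are
both needed for our criterion.

\section{Tolerance and Collapse: An Overview}

Suppose that I have promised one friend to do $P$ and another not to do it, so
that $x:P$ and $y:\lnot P$. Application gives $y\cdot x:\bot$. Thus a logic
that tolerates the dilemma must tolerate an impossible obligation $t:\bot$, and
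everything depends on what can be built from~$t$.
\begin{itemize}
\item With sum, it is enough that a constant $c$ justifies $\bot\to\bot$. Then
$t+c$ supports both $\bot$ and $\lnot\bot$. This is why we work without sum.
\item Without sum, suppose that $c$ justifies the schema $A\to(B\to A)$. Then
$c\cdot t$ supports $B\to\bot$ for every $B$, in particular both $\lnot P$ and
$\lnot\lnot P$.
\end{itemize}
The second argument introduces an unused premise, which suggests turning to
relevant implication. We will measure how much impossibility a formula carries:
$\bot$ weighs $1$, application adds weights, and totals above $1$ count as
infinite. If no justified axiom has negative weight, then everything built from
$t:\bot$ weighs at least $1$. But $A$ and $\lnot A$ cannot both weigh that
much. Our first main result says that, over $\Rimp$, this is the only way to
avoid the collapse.

\section{Syntax}

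Terms and formulas are given by
\[
t::=c_i\mid x_i\mid t\cdot t\mid\ !t
\qquad\qquad
F::=P_i\mid\bot\mid F\to F\mid t:F .
\]
We put $\lnot A:=A\to\bot$, $\top:=\lnot\bot$, $A\land B:=\lnot(A\to\lnot B)$
and $A\lor B:=\lnot A\to B$. Implication associates to the right and
application to the left. A formula is \emph{propositional} if it contains no
terms. The axioms of $\JN$ are
\[
\begin{array}{ll}
\axcl & \text{all substitution instances of propositional tautologies};\\
\axj & s:(A\to B)\to(t:A\to s\cdot t:B);\\
\axnc & \lnot(t:A\land t:\lnot A).
\end{array}
\]
A constant specification $\CS$ is a set of pairs $(c,A)$ of a constant and an
axiom; we say that $c$ justifies $A$ and that $A$ is an axiom of $\CS$. It is
\emph{axiomatically appropriate} if every axiom is justified. The rules of
$\JNCS$ are modus ponens and (AN!), which yields
$!^nc:\dots:\ !c:c:A$ for $(c,A)\in\CS$ and $n\ge0$.

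If $\axcl$ is read as a complete Hilbert system instead, the theorems are the
same and its constant specifications are among ours. Only
Theorem~\ref{th:two} depends on having all tautologies as axioms.

The logic $\Rimp$ is the closure under substitution and modus ponens of
\[
\begin{array}{ll@{\qquad}ll}
\mathsf B & (Q\to R)\to(P\to Q)\to P\to R & \mathsf I & P\to P\\
\mathsf C & (P\to Q\to R)\to Q\to P\to R & \mathsf W & (P\to P\to Q)\to P\to Q,
\end{array}
\]
where $\bot$ is a constant with no axioms of its own. We use freely that
$\Rimp$ admits replacement of equivalents and Church's deduction theorem: a
hypothesis may be discharged provided that it has been used~\cite{AB}.

\begin{definition}[Relevant $\CS$]
A \emph{schema} is $\axj$, or $\axnc$, or the set of all substitution instances
of one propositional tautology. $\CS$ is \emph{schematic} if each constant
justifies a union of schemata, and \emph{$k$-bounded} if this can be done with
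tautologies in at most $k$ atoms. For schematic $\CS$, let $L(\CS)$ be the
closure of its propositional axioms under propositional substitution and modus
ponens. $\CS$ is \emph{relevant} if it is schematic and
$\Rimp\subseteq L(\CS)$.
\end{definition}

\begin{definition}[Tolerance and collapse]
$\CS$ is \emph{tolerant} if $\{x:P,\ y:\lnot P\}$ is $\JNCS$-consistent for all
distinct variables $x,y$ and all atoms $P$. It \emph{collapses} if
$\JNCS\vdash\lnot(t:\bot)$ for every term $t$.
\end{definition}

If $\CS$ collapses, then $\axj$ yields $\lnot(s:A\land t:\lnot A)$ for all
$s,t,A$. In particular, $\CS$ is not tolerant.

\section{Semantics}

We use minimal evidence functions in the style of Mkrtychev and
Krupski~\cite{Mkr,Kru}. Let $\Gamma$ be a set of formulas $x:A$ with $x$ a
variable. Define
\begin{align*}
\ev_\Gamma(x)&:=\{A\mid x:A\in\Gamma\},\\
\ev_\Gamma(!^nc)&:=\{A\mid\ !^nc:A\text{ is a conclusion of (AN!)}\}\quad(n\geq0),\\
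\ev_\Gamma(s\cdot t)&:=\{B\mid A\to B\in\ev_\Gamma(s)
  \text{ for some }A\in\ev_\Gamma(t)\},
\end{align*}
and $\ev_\Gamma(!t):=\emptyset$ for the remaining terms.

\begin{lemma}\label{l:ev}
$\Gamma$ is $\JNCS$-consistent iff no set $\ev_\Gamma(t)$ contains a formula
and its negation. In that case, $t:A$ is derivable from $\Gamma$ iff
$A\in\ev_\Gamma(t)$.
\end{lemma}
\begin{proof}
If $A\in\ev_\Gamma(t)$, then $t:A$ is derivable from $\Gamma$ by (AN!) and
$\axj$. So a conflicting pair contradicts $\axnc$. If there is no such pair,
take a Boolean assignment that makes $t:A$ true iff $A\in\ev_\Gamma(t)$. It
satisfies $\Gamma$, the axioms, and the conclusions of (AN!).
\end{proof}

A \emph{classical valuation} is a two-valued one that gives $t:F$ the value
of~$F$. It makes all axioms and all conclusions of (AN!) true. By induction
on~$t$ we obtain:
\begin{equation}\label{eq:cl}
\parbox{0.85\textwidth}{If a classical valuation satisfies $\ev_\Gamma(x)$ for
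every variable $x$ in $t$, then it satisfies $\ev_\Gamma(t)$.}
\end{equation}
In particular, $\Gamma=\emptyset$ is always consistent.

\begin{definition}[The matrix $\Cf$]
The values are $-\infty<0<1<\infty$, of which $0$ and $1$ are called
\emph{finite}. Implication is given by
\[
\begin{array}{r|rrrr}
\to&-\infty&0&1&\infty\\\hline
-\infty&\infty&\infty&\infty&\infty\\
0&-\infty&0&1&\infty\\
1&-\infty&-\infty&0&\infty\\
\infty&-\infty&-\infty&-\infty&\infty
\end{array}
\]
A \emph{$\Cf$-valuation} $v$ respects this table and has $v(\bot)=1$ and
$v(t:F)=0$. It \emph{satisfies} $A$ if $v(A)\ge0$. A formula is
\emph{$\Cf$-valid} if every $\Cf$-valuation satisfies it.
\end{definition}

Note that $a\to b$ is finite iff $0\le a\le b\le1$, and then it equals $b-a$.

\begin{lemma}\label{l:c4}
Let $v$ be a $\Cf$-valuation.
\begin{enumerate}
\item If $v$ satisfies $A$ and $A\to B$, then $v(B)\ge v(A)$ and
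$v(B)\ge v(A\to B)$.
\item If $A$ is propositional and $v(A)$ is finite, then so are the values of
all its subformulas. Moreover, $v(A)=0$ iff $A$ is true under the classical
valuation that makes exactly the atoms of value $0$ true.
\item The theorems of $\Rimp$ and all instances of $\axj$ and $\axnc$ are
$\Cf$-valid.
\end{enumerate}
\end{lemma}
\begin{proof}
The first two claims follow from the table. For the third, let $a\circ b$ be
$-\infty$ if either argument is $-\infty$. Otherwise let it be $a+b$, rounded
up to $\infty$ when this exceeds $1$. The operation is commutative and
associative with unit $0$. We have $a\le a\circ a$, and $a\circ b\le c$ iff
$a\le b\to c$. This validates $\mathsf B,\mathsf C,\mathsf I,\mathsf W$.
Instances of $\axj$ have value $0$ and instances of $\axnc$ have value $1$.
\end{proof}

\section{The greatest relevant specification}

Let $\CS_4$ be the specification in which every constant justifies $\axj$,
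$\axnc$, and all instances of all $\Cf$-valid propositional tautologies. It is
relevant, and all its axioms are $\Cf$-valid.

\begin{theorem}[Dichotomy]\label{th:main}
Let $\CS$ be relevant. If all axioms of $\CS$ are $\Cf$-valid, then $\CS$ is
tolerant and $x:\bot$ is consistent. Otherwise $\CS$ collapses. Consequently,
$\CS_4$ is the greatest tolerant relevant specification.
\end{theorem}

For the positive half we prove more: we determine which families of separately
grounded obligations $\CS_4$ admits.

\begin{theorem}\label{th:fam}
Let $\Gamma=\{x_i:A_i\mid i\in I\}$, with distinct variables $x_i$ and
propositional formulas $A_i$. Suppose that all axioms of $\CS$ are $\Cf$-valid.
If $\{A_i\mid i\in I\}$ is satisfiable classically or in $\Cf$, then $\Gamma$
is $\JNCS$-consistent. For $\CS=\CS_4$ the converse also holds.
\end{theorem}
\begin{proof}
In the classical case use \eqref{eq:cl} and Lemma~\ref{l:ev}. So let a
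$\Cf$-valuation $v$ satisfy all $A_i$. By Lemma~\ref{l:c4}(1) and induction on
$t$, each $B\in\ev_\Gamma(t)$ has $v(B)\ge0$, and $v(B)\ge v(A_i)$ whenever
$x_i$ occurs in $t$. Suppose that $B,\lnot B\in\ev_\Gamma(t)$. Since both are
satisfied, one of them has value $0$. Hence $v(A_i)=0$ for all $x_i$ in~$t$. By
Lemma~\ref{l:c4}(2), one classical valuation satisfies all these $A_i$. By
\eqref{eq:cl} it satisfies $B$ and $\lnot B$, which is impossible.

For the converse, suppose that the set is satisfiable in neither sense. By
compactness of finite-valued semantics, the same holds for some finite subset
$A_1,\dots,A_m$. For every propositional $B$, the formula
$A_1\to\dots\to A_m\to B$ is a tautology and always has value $\infty$. So
$c\cdot x_1\cdots x_m$ supports both $\bot$ and $\lnot\bot$.
\end{proof}

The negative half takes two steps. We first show that any invalid tautology
produces
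\[
M:=\bot\to(\bot\to\bot),
\]
and then that $M$ produces a self-conflicting reason. The first step is
essentially Meyer's theorem~\cite{Meyer}. We include a proof, whose
computations resemble those in~\cite[Sect.~3]{MRW}.

\begin{lemma}\label{l:meyer}
An atom-free propositional formula that is classically true and has value
$-\infty$ in $\Cf$ is equivalent to $M$ in $\Rimp$.
\end{lemma}
\begin{proof}
Consider such formulas, of arbitrary value, up to equivalence and ordered by
provable implication. Each has the form $A_1\to\dots\to A_k\to\bot$ with
$k\geq0$, so it is equivalent to its double negation. It follows that
$ab:=\lnot(a\to\lnot b)$ defines a commutative ordered monoid with unit
$e:=\top$, in which $ab\le c$ iff $a\le b\to c$, and $a\to b=\lnot(a\,\lnot b)$.
Axiom $\mathsf W$ gives $a\le aa$. Put
\[
f:=\bot,\qquad m:=f\to e,\qquad g:=ff=\lnot m,\qquad u:=f\to g=\lnot(mf).
\]
Since $mf\le e$, both $mff$ and $mmf$ lie below $(mf)(mf)\le e$. So $mf\le m$
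and $mm\le m$, whence $mff=mf$ and $mm=m$. Then $mfff=mg\le f$, so $fff\le g$,
and thus $fff=g$.

Next, $e\le u$ and $f\le u$, so $uf=g$ and $ug=g$. From $uuf=g$ we get $uu=u$.
From $umg=mg\le f$ we get $um=m$. Therefore $\{e,f,g,m,mf,u\}$ is closed under
multiplication and negation, and so contains every atom-free formula. Its
classically true members are $e,m,u$, with values $0,-\infty,\infty$.
Equivalence preserves both kinds of value, and $m$ is $M$.
\end{proof}

In the second step we cannot assume that different schemata share a constant.
We need a single formula that has some $A$ and $\lnot A$ among its instances.
Define
\begin{gather*}
D(A):=\lnot A\to\lnot(\bot\to A),\qquad H:=\bot\to D(\bot),\\
\Theta(P,Q,R):=\Bigl(\bigl(((P\to D(P))\to D(H))\to D(Q)\bigr)
   \to(\top\to R)\Bigr)\to R .
\end{gather*}

\begin{lemma}\label{l:theta}
The formulas $\Theta(H,\bot,\bot)$ and $\lnot\Theta(\bot,H,\lnot\top)$ are
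identical. Moreover, $\Theta(P,Q,R)$ belongs to every set $L$ that contains
$\Rimp\cup\{\bot,M\}$ and is closed under modus ponens.
\end{lemma}
\begin{proof}
Note that $D(\bot)$ is $\top\to\lnot\top$. With
$S:=((H\to D(H))\to D(H))\to D(\bot)$, substitution gives
\[
\Theta(\bot,H,\lnot\top)=S\to\lnot\top,\qquad
\Theta(H,\bot,\bot)=(S\to\lnot\top)\to\bot .
\]
For the second claim, we find three members of $L$.
\begin{itemize}
\item $P\to D(P)$. From $P$, $\lnot P$ and $\bot\to P$ we obtain successively
$\bot$, $P$ and $\bot$, using every hypothesis.
\item $\bot\to D(Q)$. From $\bot$, $\bot\to Q$ and $\lnot Q$ we obtain $Q$ and
then $\bot$.
\item $D(H)\to\bot$. Indeed, $M$ is $\bot\to\top$, and $\bot\in L$ gives
$\top\to\bot\in L$. So $\bot\to\bot$ is equivalent to $\bot$ in $L$. By
replacement and induction, so is every atom-free formula.
\end{itemize}
The first gives $((P\to D(P))\to D(H))\to D(H)$. Composing with the other two,
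we get $K:=((P\to D(P))\to D(H))\to D(Q)\in L$. Finally, $\top$ and
$K\to\top\to\Theta(P,Q,R)$ are theorems of $\Rimp$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The sets $\{P,\lnot P\}$ and $\{\bot\}$ are satisfiable in $\Cf$, so the first
claim follows from Theorem~\ref{th:fam}.

Suppose that some axiom of $\CS$ is not $\Cf$-valid. By Lemma~\ref{l:c4}(3) it
is an instance of a propositional tautology $G\in L(\CS)$, which is then
invalid too. The formulas $M,\top,\bot,\lnot M$ have the values
$-\infty,0,1,\infty$. Substituting them into $G$ according to a refuting
valuation gives an atom-free tautology of value $-\infty$. By
Lemma~\ref{l:meyer}, $M\in L(\CS)$.

Fix a term $t$. Let $L$ be the set of propositional formulas $F$ for which
there is one term $s$ such that
\[
\JNCS\vdash t:\bot\to s:F\sigma
\quad\text{for all propositional substitutions }\sigma .
\]
This set contains $\bot$ and, by schematicity, the propositional axioms of
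$\CS$. It is closed under substitution and, by $\axj$, under modus ponens. So
$L(\CS)\subseteq L$, and Lemma~\ref{l:theta} gives $\Theta(P,Q,R)\in L$. Under
the hypothesis $t:\bot$, the corresponding term supports both
$\Theta(\bot,H,\lnot\top)$ and its negation. Now $\axnc$ yields
$\lnot(t:\bot)$.

Hence a tolerant relevant specification has only $\Cf$-valid schemata, and so
is contained in $\CS_4$.
\end{proof}

\begin{corollary}\label{c:app}
Every schematic, axiomatically appropriate specification collapses.
\end{corollary}
\begin{proof}
Here $L(\CS)$ contains all propositional tautologies. So $\CS$ is relevant, and
as $M\in L(\CS)$ has value $-\infty$, some axiom of $\CS$ is not $\Cf$-valid.
\end{proof}

\section{No finite basis}

Let $n\ge7$ be odd. Take distinct atoms $U$, $V$ and $X_i$ for
$i\in\mathbb Z_n$. Let $U_i$ be $U$ for $i=0,1,2$ and $V$ otherwise. Put
\begin{gather*}
Y_i:=X_i\to\lnot X_{i+1},\qquad Z_i:=U_i\to\lnot Y_i,\qquad Z:=U\to\lnot V,\\
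d(F):=(F\to F)\to\top,\qquad
A_n:=d(Z_0)\to\dots\to d(Z_{n-1})\to d(Z).
\end{gather*}

\begin{theorem}[No finite basis]\label{th:nfb}
Each $A_n$ is an axiom of $\CS_4$. If $\CS$ is $k$-bounded, all its axioms are
$\Cf$-valid, and $n>2k$, then there is no term $s$ with $\JNCS\vdash s:A_n$.
\end{theorem}

The idea is that $A_n$ holds because an odd cycle cannot be two-coloured. An
axiom with few atoms sees only part of the cycle, and we will show that the
lines of a derivation cannot store enough information to get around this.

Call $X_i,Y_i,Z_i,U,V,Z$ \emph{points}, and call
\[
\{X_i,X_{i+1},Y_i\},\qquad\{U_i,Y_i,Z_i\},\qquad\{U,V,Z\}
\]
\emph{lines}. Distinct points on a common line are \emph{collinear}. By
inspection, two lines share at most one point, and there are no triangles: a
point outside a line is collinear with at most one of its points.

A \emph{state} is a $\Cf$-valuation of the atoms of $A_n$ under which all
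points are finite. The value of $A\to\lnot B$ is finite iff $v(A),v(B)$ are
finite with sum at most~$1$, and then it is $1-v(A)-v(B)$. So states correspond
exactly to assignments of $0$ and $1$ to the points with sum $1$ on every line.

\begin{lemma}\label{l:An}
$A_n$ is a $\Cf$-valid tautology and has value $0$ in every state.
\end{lemma}
\begin{proof}
It is a tautology since $d(Z)$ is one. The value of $d(F)$ is $0$ if that of
$F$ is finite, and $-\infty$ otherwise. If some $v(Z_i)$ is infinite, then
$v(A_n)=\infty$. Otherwise all points except possibly $Z$ are finite. If
$v(U)=v(V)=1$, then all $v(Y_i)=0$, so $v(X_i)+v(X_{i+1})=1$ for all $i$. This
is impossible for odd $n$. Hence $v(Z)$ is finite too, and $v(A_n)=0$.
\end{proof}

\begin{lemma}\label{l:pairs}
Every point, and every pair of non-collinear points, takes the value $1$ in
some state.
\end{lemma}
\begin{proof}
View $\mathbb Z_n$ as a cycle whose edge $i$ is $\{i,i+1\}$. Choose
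$h\in\{U,V,Z\}$ and an independent set $J$ of the cycle that meets edge $i$
whenever $U_i=h$. We obtain a state $(J,h)$ by giving the value $1$ exactly to
\begin{itemize}
\item $h$, and $X_i$ for $i\in J$;
\item $Y_i$ if $J$ misses edge $i$;
\item $Z_i$ if $J$ meets edge $i$ and $U_i\ne h$.
\end{itemize}
If neither point is $U$ or $V$, take $h=Z$. Each point other than $Z$ then
requires $J$ to contain a vertex, to miss an edge, or to meet an edge. For
non-collinear points both requirements are met by an independent set with at
most two elements. Here we use that every edge has an endpoint that is not
adjacent to a given vertex, and an endpoint outside a given different edge.

Otherwise one point is $h\in\{U,V\}$, and the other is some $X_m$, or is $Y_j$
or $Z_j$ with $U_j\ne h$. The independent set
$J_j:=\{j+2,j+4,\dots,j+n-1\}$ meets every edge except $j$. So $(J_j,h)$ is a
state whenever $U_j\ne h$, and in it $Y_j$ has value $1$. For $Z_j$ use
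$(J_{j'},h)$ with $j'\ne j$ and $U_{j'}\ne h$. For $X_m$, there are three
consecutive indices $j,j+1,j+2$ at which $U_i\ne h$, and
$J_j\cup J_{j+1}\cup J_{j+2}=\mathbb Z_n$.
\end{proof}

Regard points as functions from states to $\{0,1\}$, and let
\[
\Lambda:=\{0,1\}\cup\{p,\ 1-p\mid p\text{ a point}\}.
\]

\begin{lemma}\label{l:order}
The listed functions are pairwise distinct. For $a,b\in\Lambda$ we have
$a\le b$ pointwise exactly in the following cases:
\[
a=0;\qquad b=1;\qquad a=b;\qquad a=p,\ b=1-q\text{ with $p,q$ collinear}.
\]
The difference $b-a$ is, respectively, $b$, $1-a$, $0$, and the third point on
the line through $p$ and $q$.
\end{lemma}
\begin{proof}
We first show that distinct points $p,q$ take the values $(1,0)$ and $(0,0)$.
If they are collinear, give the value $1$ to $p$ or to the third point of their
line. Otherwise, as there are no triangles, a line through $q$ contains a point
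$q'\neq q$ that is not collinear with $p$. Similarly, a line through $p$
contains a point $p'\ne p$ that is not collinear with $q'$. Apply
Lemma~\ref{l:pairs} to $p,q'$ and to $p',q'$.

Thus no point is constant, and $p\le q$, $1-q\le1-p$ and $1-p\le q$ all fail.
By Lemma~\ref{l:pairs}, $p\le1-q$ holds iff $p,q$ are collinear. Distinctness
and the stated differences follow.
\end{proof}

\begin{lemma}\label{l:noder}
$A_n$ cannot be derived by modus ponens from propositional substitution
instances of $\Cf$-valid formulas with fewer than $n/2$ atoms.
\end{lemma}
\begin{proof}
Suppose that there is such a derivation, written as a tree. Substituting $\bot$
for all other atoms, we may assume that it contains only atoms of $A_n$. Call a
formula \emph{tight} if it is finite in every state. Subformulas of tight
formulas are tight, and by Lemma~\ref{l:order} and induction every tight
formula defines a function in $\Lambda$.

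All formulas of the derivation are $\Cf$-valid, and the root has value $0$ in
every state. By Lemma~\ref{l:c4}(1), the premises of a conclusion of value $0$
have value $0$. So \emph{all formulas of the derivation are tight}.

We now evaluate tight formulas as if $U$ and $V$ could both be $1$. Define
$[F]\in\Lambda\cup\{\pm\infty\}$ as follows. For atoms and $\bot$, it is the
function that $F$ defines. For a tight implication $B\to C$:
\begin{itemize}
\item If $[B],[C]\in\Lambda$, then $[B\to C]:=[C]-[B]$, except that
$[B\to C]:=-\infty$ when this difference is $Z$.
\item Otherwise $[B\to C]:=\infty$ if $[B]=-\infty$ or $[C]=\infty$, and
$[B\to C]:=-\infty$ in the remaining cases.
\end{itemize}
By induction, whenever $[F]\in\Lambda$, it is the function defined by $F$ and
is neither $Z$ nor $1-Z$. In particular, $[B]\le[C]$ in the first clause, and
by Lemma~\ref{l:order} the exception occurs exactly when $([B],[C])$ is
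$(U,1-V)$ or $(V,1-U)$.

We have $[Z_i]=Z_i$ and $[Z]=-\infty$. So $[d(Z_i)]=0$, $[d(Z)]=-\infty$, and
$[A_n]=-\infty$. If $[C]=-\infty$, then $[B]=-\infty$ or $[B\to C]=-\infty$.
Hence some leaf has value $-\infty$. Write it as $G(F_1,\dots,F_k)$, where $G$
is $\Cf$-valid with exactly $k$ atoms and $2k<n$.

For $j\in\mathbb Z_n$ let $R_j:=\{X_j,Y_{j-1},Y_j,Z_{j-1},Z_j\}$. Each point
lies in at most two of these sets. We can therefore choose $j$ such that all
$[F_i]$ belong to
\[
N:=\{\pm\infty,0,1\}\cup\{p,\ 1-p\mid p\text{ a point},\ p\notin R_j\cup\{Z\}\}.
\]
Define $\rho\colon N\to\Cf$ to be the identity on $\pm\infty,0,1$, with
$\rho(1-p):=1-\rho(p)$ and
\begin{gather*}
\rho(U)=\rho(V):=1,\qquad\rho(Y_i)=\rho(Z_i):=0\quad(i\neq j-1,j),\\
\rho(X_{j+l}):=l\bmod2\quad(1\le l<n).
\end{gather*}
Then $\rho$ has sum $1$ on every line disjoint from $R_j$, except for
$\{U,V,Z\}$. We claim that if $B\to C$ is tight and $[B],[C]\in N$, then
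\begin{equation}\label{eq:hom}
[B\to C]\in N\quad\text{and}\quad\rho([B\to C])=\rho([B])\to\rho([C]).
\end{equation}
This is immediate from the table if one of $[B],[C]$ is $\pm\infty$, and in the
first three cases of Lemma~\ref{l:order}. So let $[B]=p$ and $[C]=1-q$ for a
line $\{p,q,r\}$. Every line that meets $R_j$ meets it in two points, so this
line is disjoint from $R_j$. If it is $\{U,V,Z\}$, then both sides of the
equation are $-\infty$, since $1\to0=-\infty$. Otherwise both sides are
$\rho(r)$.

By \eqref{eq:hom} and induction, $\rho([G(F_1,\dots,F_k)])$ is the value of $G$
when its atoms receive the values $\rho([F_i])$. Thus $G$ takes the value
$-\infty$, contradicting its validity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nfb}]
The first claim is Lemma~\ref{l:An}. If $\JNCS\vdash s:A_n$, then
$A_n\in\ev_\emptyset(s)$ by Lemma~\ref{l:ev}. So $A_n$ is derivable by modus
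ponens from axioms of $\CS$ and conclusions of (AN!). Replace every maximal
subformula $t:F$ in this derivation by $\top$. This preserves modus ponens and
leaves $A_n$ unchanged. Instances of $\axj$, $\axnc$ and (AN!) become atom-free
$\Cf$-valid formulas. The other leaves remain instances of $\Cf$-valid formulas
in at most $k$ atoms. This contradicts Lemma~\ref{l:noder}.
\end{proof}

\begin{corollary}\label{c:nfb}
Every tolerant relevant specification given by finitely many schemata has a
tolerant relevant extension, by one schema, that justifies a formula for which
no term was provably a justification before.
\end{corollary}
\begin{proof}
Add the schema $A_n$ for large odd $n$, and apply Theorems~\ref{th:main}
and~\ref{th:nfb}.
\end{proof}

\section{Beyond relevant specifications}

There is a second way to keep $A$ and $\lnot A$ apart. A \emph{parity} is a map
$\chi$ from formulas to $\mathbb Z_2$ with $\chi(\bot)=1$ and
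$\chi(A\to B)=\chi(A)+\chi(B)$. Let $\chi_0$ be the parity that vanishes on
atoms and on all formulas $t:F$.

\begin{lemma}\label{l:par}
If some parity is constant on each set $\ev_\emptyset(!^nc)$, $n\geq0$, then
$\CS$ is tolerant and $x:\bot$ is consistent. In particular, this holds if the
axioms justified by any one constant all have the same value under $\chi_0$.
\end{lemma}
\begin{proof}
Let $\Gamma$ assign at most one formula to each variable. By induction the
parity is constant on each $\ev_\Gamma(t)$, whereas $A$ and $\lnot A$ have
different parities. Apply Lemma~\ref{l:ev}.
\end{proof}

\begin{remark}\label{r:W}
Contraction is needed in Theorem~\ref{th:main}. Let one constant justify the
schemata $\mathsf B,\mathsf C,\mathsf I$ and the formula $\bot\to M$. All these
axioms are even, so the specification is tolerant, although $\bot\to M$ has
value $-\infty$. Any schematic specification containing both this one and
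$\CS_4$ collapses. So there is no greatest tolerant specification among the
schematic ones that generate $\mathsf B,\mathsf C,\mathsf I$.
\end{remark}

Schematicity is needed as well. If $c_0$ justifies the $\chi_0$-even axioms and
$c_1$ the $\chi_0$-odd ones, we obtain a tolerant, axiomatically appropriate
specification. With two constants, a parity is in fact forced.

\begin{theorem}\label{th:two}
Let $\CS$ be axiomatically appropriate, with all tautologies counted as axioms,
and let it use at most two constants. Then $x:\bot$ is consistent iff some
parity is constant on each set $\ev_\emptyset(!^nc)$. In that case one constant
justifies exactly the even axioms and the other exactly the odd ones.
\end{theorem}
\begin{proof}
One direction is Lemma~\ref{l:par}. For the other, let $\Gamma=\{x:\bot\}$ be
consistent, and call the constants $c_0,c_1$. If two sets $\ev_\Gamma(s_0)$ and
$\ev_\Gamma(s_1)$ cover all formulas, then they are disjoint: otherwise one of
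them would contain a common element $A$ together with $\lnot A$.

Since every $\bot\to A$ is an axiom, the sets $\ev_\Gamma(c_i\cdot x)$ cover,
and hence partition, the formulas. Put $\chi(A):=i$ for
$A\in\ev_\Gamma(c_i\cdot x)$, naming the constants so that $\chi(\bot)=1$. Then
$\chi(\lnot A)=\chi(A)+1$.

Let $A\in\ev_\Gamma(t)$. Each formula $B$ lies in
$\ev_\Gamma(c_i\cdot x\cdot t)$ for $i=\chi(A\to B)$, so these two sets also
form a partition. Hence $\chi(A\to B)$ is the same for all $A\in\ev_\Gamma(t)$.
Taking $B=\bot$, we see that $\chi$ is constant on $\ev_\Gamma(t)$, for every
term $t$.

In particular, when $\ev_\Gamma(t)\neq\emptyset$, the two sets
$\ev_\Gamma(c_i\cdot x\cdot t)$ are the two classes of $\chi$, in some order.
Every $A$ lies in some $\ev_\Gamma(t)$, so $\chi(A\to B)+\chi(B)$ is
independent of $B$. For $B=\bot$ it equals $\chi(A)$. Thus $\chi$ is a parity
as required. The last claim follows because the axioms $\top$ and $M$ have
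different parities.
\end{proof}

\section{Remarks}

The specification $\CS_4$ retains a good deal of ordinary reasoning. Double
negation, contraposition and aggregation, $A\to B\to A\land B$, are all among
its axioms. By Theorem~\ref{th:fam}, any family of obligations to satisfy
literals is consistent, provided that each has its own variable as its reason.

It also blocks deontic explosion and Ross' paradox. Let
$\Gamma=\{x:P,\ y:\lnot P\}$, and take $v(P)=0$ and $v(Q)=-\infty$. As in the
proof of Theorem~\ref{th:fam}, $v$ satisfies every $\ev_\Gamma(t)$. It
satisfies neither $Q$ nor $P\lor Q$, so no term can be shown to support either.

There is a price. The schema $A\land B\to A$ is not $\Cf$-valid, as the values
$0$ for $A$ and $1$ for $B$ show. By Theorem~\ref{th:main}, this loss is
unavoidable for the connectives as defined here: any relevant specification
that includes this schema collapses. We have not classified the tolerant
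schematic specifications that fail to generate $\Rimp$.

\section{Conclusion}

We have determined how much logic a relevant specification can make available
to reasons that are allowed to conflict. The results for $\JN$ are:
\begin{enumerate}
\item A relevant $\CS$ is tolerant if all its axioms are $\Cf$-valid, and
proves $\axjd$ otherwise. Hence $\CS_4$ is the greatest tolerant relevant
specification.
\item Under $\CS_4$, propositional obligations with distinct variables as
reasons are jointly consistent iff their contents are jointly satisfiable
classically or in $\Cf$.
\item No schematic specification with $\Cf$-valid axioms and a bound on the
number of atoms in its schemata reaches the strength of $\CS_4$.
\item Every schematic, axiomatically appropriate $\CS$ proves $\axjd$. So
Remark~24 of~\cite{FGLS}, and item~5 of the conclusion there, hold only for
suitably chosen specifications. When all tautologies are axioms, two constants
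are necessary and sufficient for an axiomatically appropriate $\CS$ to leave
$x:\bot$ consistent, and two constants must divide the axioms by a parity.
\end{enumerate}

\end{document}
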